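# Definable versus nondefinable misclassification: automatic data and a Toeplitz dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier receives the data that are true in an unknown infinite binary word and has to converge to the truth value of a sentence $\varphi$. It must always converge, but it may err on a set of measure 0. We ask when this set can be chosen definable. Jain, Martin and Stephan showed that it can in monadic second-order logic when all literals are data, and that it cannot always in first-order logic for one specially built set of literals. We prove the positive answer for *every* automatic set of data, of any logical complexity. For such data, classifiability almost everywhere is decidable and is always achieved by a computable classifier. We then characterize, among *all* sets of literals, those for which the answer is positive: they are the sets that satisfy a periodicity condition of Toeplitz type. A second characterization covers first-order logic when all but finitely many positions carry a datum. The results also hold for Baire category and for a large class of measures.

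## 1 Introduction

A classifier that may fail with probability 0 can solve problems that an infallible classifier cannot. If it still converges on every input, then it is an infallible classifier for some other problem, close to the original one. One would like to state that other problem in the language in which the original was posed. Then tolerating errors amounts to no more than rewording the question, and the worlds on which the original question is answered wrongly are described by a sentence.

Jain, Martin and Stephan [8] raised this issue for worlds that consist of the natural numbers with one unary predicate $P$. Call a set $\mathcal D$ of possible data *tame* if every sentence that is classifiable almost everywhere from $\mathcal D$ is almost equivalent to a sentence that is classifiable without error. They proved two results on this notion.

- If $\mathcal D$ consists of all literals $P(\bar n)$ and $\neg P(\bar n)$, then every monadic second-order sentence is almost equivalent to a computably classifiable one [8, Proposition 19].
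- Put $\mathcal D_B=\{P(\bar n):n\in B\}\cup\{\neg P(\bar n):n\notin B\}$. For one set $B$, whose characteristic sequence lists all words of even length, $\mathcal D_B$ is not tame for first-order logic [8, Proposition 15].

The first result belongs to a well-developed theory. Staiger [12] proved that measure and category agree on regular $\omega$-languages. Finkel [5] proved that such a language differs from a regular open set by a meagre set, and Staiger [13] gave a polynomial-time construction. These results concern the Cantor topology, that is, a classifier that sees all literals. For other data, classification in the limit has topological characterizations (see [1, 2]), but these do not provide a definable solution. Uncountable automatic classes are studied in [7], where the task is identification. We know of no result on tameness beyond the two propositions of [8], which do not settle even the case of positive data.

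We strengthen both propositions.

- Every automatic set of data is tame, and effectively so (Theorem 5). This covers positive data and, more generally, the instances of any finite list of monadic second-order formulas.
- An arbitrary set of literals is tame iff it satisfies the Toeplitz condition of Definition 12 (Theorem 14). This determines exactly the sets of literals for which the conclusion of [8, Proposition 19] holds (Corollary 15). It also shows that nondefinability of $B$ is not what causes the failure in [8, Proposition 15]: $\mathcal D_B$ is tame for continuum many $B$.
- In first-order logic, $\mathcal D_B$ fails to be tame for *every* infinite and coinfinite $B$, and for no other $B$. This is a special case of Theorem 17.

Section 2 fixes the notions and Section 3 treats automatic data. Section 4 collects tools for literals, which are applied to monadic second-order logic in Section 5 and to first-order logic in Section 6. Section 7 varies the notion of a small set, and Section 8 concludes.

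## 2 Absolute and almost everywhere classification

The vocabulary consists of $\bar 0$, the successor, $<$ and $P$. All symbols but $P$ have their usual meaning in $\mathbb N$. The order is definable in monadic second-order logic. We include it in first-order logic too, since it occurs in the sentence used to prove [8, Proposition 15]. Unless stated otherwise, *sentence* means monadic second-order sentence.

A *world* is a member $X$ of $\{0,1\}^\omega$, where $X(n)=1$ means that $P(\bar n)$ holds. A *word* is a member of $\{0,1\}^*$. We write $X{\restriction}n$ for the prefix of $X$ of length $n$, $[u]$ for the set of worlds that extend $u$, and $\mathrm{Mod}(\varphi)$ for the set of worlds that satisfy $\varphi$. Sets are identified with their characteristic functions. Until Section 7, *null* refers to the fair coin measure.

Let $\mathcal D$ be a set of sentences, the *data*. For $\sigma\in(\mathcal D\cup\{\#\})^*$, let $\mathrm{cnt}(\sigma)$ be the set of data in $\sigma$. Apart from tameness, the next notions are those of [8], in shortened terminology.

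**Definition 1.** An *environment* for a world $X$ is a member of $(\mathcal D\cup\{\#\})^\omega$ in which exactly the data true in $X$ occur. A *classifier* is a partial function $f$ from $(\mathcal D\cup\{\#\})^*$ to $\{0,1\}$. It *classifies* a set $W$ of worlds if, for every world $X$ and every environment for $X$, it outputs $W(X)$ on all but finitely many initial segments of that environment. Then $W$ is *classifiable*, and *computably classifiable* if $f$ can be chosen computable. These terms apply to a sentence $\varphi$ through $\mathrm{Mod}(\varphi)$.

**Definition 2.** A sentence $\varphi$ is *classifiable almost everywhere* if $\mathrm{Mod}(\varphi)\,\Delta\,W$ is null for some classifiable $W$. Two sentences are *almost equivalent* if their sets of models differ by a null set.

The set $\mathcal D$ is *tame* if every sentence that is classifiable almost everywhere is almost equivalent to a classifiable sentence. It is *first-order tame* if this holds with both sentences restricted to first-order logic.

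We use the following classical facts; see [11].

**(F1)** A relation on infinite words is definable in monadic second-order logic iff a deterministic Muller automaton accepts it. It is then called *regular*. The translations are effective and satisfiability is decidable [4, 9].

**(F2)** A morphism $h$ from $\{0,1\}^*$ to a finite monoid *saturates* $W$ if $W(u_0u_1\cdots)=W(v_0v_1\cdots)$ whenever the $u_i,v_i$ are nonempty words with $h(u_i)=h(v_i)$. Given finitely many regular sets of worlds and a deterministic finite automaton, one can construct an $h$ that saturates these sets and such that $h(u)$ determines the state reached on $u$.

**(F3)** A first-order definable $W$ is saturated by an $h$ whose classes of nonempty words are first-order definable and which satisfies $h(1^N)=h(1^{N+1})$ for some $N$. One maps each word to its type of a sufficiently large quantifier rank.

A world is *rich* if every word occurs in it, and hence occurs infinitely often. Almost all worlds are rich, and replacing a prefix by another word does not affect richness. The next lemma is a form of Staiger's theorem [12].

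**Lemma 3.** *For every regular set $S$ of worlds there is a word $z$ such that, for all $u$, $S$ is constant on the worlds of $[uz]$ in which $z$ occurs infinitely often. The following conditions are equivalent and decidable:*

- *$S$ is null;*
- *$S$ contains no rich world;*
- *$S$ contains no world in which $z$ occurs infinitely often.*

**Proof.** Take a deterministic Muller automaton for $S$. Call a strongly connected component *terminal* if no transition leaves it. From each state, some word leads into a terminal component and visits all of its states, and so does every extension of that word. Treating the states one after another, we obtain one word $z$ that does this from every state. On a world of $[uz]$ with infinitely many occurrences of $z$, the states visited infinitely often form the terminal component reached on $uz$. This proves the first assertion.

If $S$ contains a world with infinitely many occurrences of $z$, it therefore contains all rich worlds of some $[uz]$ and is not null. If $S$ is not null, it contains a rich world, in which $z$ occurs infinitely often. So the conditions are equivalent. They hold iff no reachable terminal component is accepting. ∎

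## 3 Automatic data

If $\delta(Z)$ is a formula with one free set variable, then each finite set $Z\subseteq\mathbb N$ turns it into a sentence, which we also denote by $\delta(Z)$.

**Definition 4.** The set $\mathcal D$ is *automatic* if there is a monadic second-order formula $\delta$ such that, up to logical equivalence, the satisfiable data are exactly the satisfiable sentences $\delta(Z)$ with $Z$ finite.

For any formulas $\delta_1(x),\dots,\delta_k(x)$, the set of all $\delta_i(\bar n)$ is automatic: code $(i,n)$ by $\{n,n+i\}$. The set of all finite disjunctions of atoms $P(\bar n)$ is another example. A datum may depend on infinitely many positions, and different worlds may have the same data.

**Theorem 5.** *Let $\mathcal D$ be automatic. For every sentence $\varphi$, the following are equivalent.*

1. *$\varphi$ is classifiable almost everywhere.*
2. *$\varphi$ is almost equivalent to a computably classifiable sentence $\psi$.*

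*Given $\delta$ and $\varphi$, one can decide whether these conditions hold and, if they do, construct $\psi$ and its classifier.*

The proof uses locking sequences [3] and the familiar method of classifying by means of a countable cover by locally closed sets (see [1]). The main point is to find one definable cover that works for every classifier.

**Proof.** Clearly 2 implies 1. We introduce a decidable condition (P) and show that 1 implies (P) and that (P) implies 2.

Put $S=\mathrm{Mod}(\varphi)$. Discard the unsatisfiable data, which occur in no environment. The *level* of a datum is the least $m$ such that the datum is equivalent to some $\delta(Z)$ with $Z\subseteq\{0,\dots,m-1\}$. Write $X\le_m Y$ if all data of level at most $m$ that are true in $X$ are true in $Y$. This is a definable relation of $X$, $Y$ and $m$.

*Regions.* For a word $u$ and a set $C\subseteq\{0,1\}^\omega$, let $R(u,C)$ be the set of worlds $Y$ such that:

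- (a) $X\le_{|u|}Y$ for some $X\in uC$;
- (b) for every $m\ge|u|$ there is $X\in uC$ with $Y\le_m X$.

Call a set *$b$-pure* if $S(Y)=b$ for all its rich members $Y$.

Fix deterministic Muller automata $\mathcal A$ for $\{(X,Y,0^m10^\omega):X\le_mY\}$ and $\mathcal B$ for $S$. For words $y,u$ of the same length $n$, let $\pi(y,u)$ be the triple of states reached by $\mathcal B$ on $y$, by $\mathcal A$ on $(u,y,0^n)$ and by $\mathcal A$ on $(y,u,0^n)$. Put
$$T(u)=\{\pi(y,u):|y|=|u|\}.$$
By the subset construction, $T(u)$ is the state reached on $u$ by a deterministic finite automaton.

Suppose that $\pi(y,u)=\pi(y',u')$ and let $t\in\{0,1\}^\omega$. Then $S(yt)=S(y't)$, and $yt\in R(u,C)$ iff $y't\in R(u',C)$. Also, $yt$ is rich iff $y't$ is. Hence, for *every* set $C$:

$$\text{if }T(u)=T(u'),\text{ then }R(u,C)\text{ is }b\text{-pure iff }R(u',C)\text{ is }b\text{-pure.}\tag{1}$$

Consider the sets $\{t:ut\models\delta(Z)\}$, where $u$ is a word and $Z\subseteq\{0,\dots,|u|-1\}$. Each is regular and is determined by a state of an automaton for $\delta$, so there are finitely many. By (F2), choose $h$ that saturates all of them and such that $h(u)$ determines $T(u)$. For an element $e$ of the monoid, let $L_e$ be the set of nonempty words with image $e$, and put $C_e=L_e^\omega$. By saturation:

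$$\text{a datum of level at most }|u|\text{ has constant truth value on }uC_e.\tag{2}$$

Call $(u,e)$ *linked* if $L_e\neq\emptyset$ and $h(u)e=h(u)$. By Ramsey's theorem, every world is a product $u_0u_1u_2\cdots$ of nonempty words in which $u_1,u_2,\dots$ have the same idempotent image $e$. It then lies in $uC_e$ for the linked pair $(u,e)=(u_0u_1,e)$. Since $uC_e\subseteq R(u,C_e)$, the regions of the linked pairs cover all worlds. Our condition is:

**(P)** For every linked $(u,e)$, the region $R(u,C_e)$ is 0-pure or 1-pure.

By (1), it suffices to test one $u$ for each value of $h(u)$. The regions are effectively regular, so (P) is decidable by Lemma 3.

*Condition 1 implies (P).* Let $f$ classify $W$, where $W\Delta S$ is null, and let $(u,e)$ be linked. A *stage* is a pair $(v,\sigma)$ such that $v\in uL_e^*$ and all members of $\mathrm{cnt}(\sigma)$ have level at most $|v|$ and hold throughout $vC_e$. The stage *locks $b$* if $f(\tau)=b$ for every extension $\tau$ of $\sigma$ such that $\mathrm{cnt}(\tau)$ has a model in $vC_e$.

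Suppose that no stage locks 0 or 1. List the data as $\chi_0,\chi_1,\dots$, and let $v_0=u$ and $\sigma_0$ be empty. Given a stage $(v_j,\sigma_j)$, choose an extension $\tau$ of $\sigma_j$ and a model $X\in v_jC_e$ of $\mathrm{cnt}(\tau)$ such that $f(\tau)$ is undefined or differs from $j\bmod 2$. Let $\sigma_{j+1}$ be $\tau\#$ followed by those $\chi_i$, $i\le j$, that hold in $X$. Choose $v_{j+1}\in v_jL_e^+$ with $X\in v_{j+1}C_e$, of length at least the level of each of $\chi_0,\dots,\chi_j$ and of each member of $\mathrm{cnt}(\tau)$. By (2), $(v_{j+1},\sigma_{j+1})$ is a stage.

The limit of the $v_j$ lies in every $v_jC_e$. By (2) again, the limit of the $\sigma_j$ is an environment for it. On this environment $f$ converges neither to 0 nor to 1, a contradiction.

So some stage $(v,\sigma)$ locks some $b$. Let $Y\in R(v,C_e)$. By (a), $Y$ has an environment that extends $\sigma$. By (b), the content of every initial segment of that environment has a model in $vC_e$. Hence $W(Y)=b$. The regular set $\{Y\in R(v,C_e):S(Y)\ne b\}$ is thus contained in $W\Delta S$, and by Lemma 3 it has no rich member. So $R(v,C_e)$ is $b$-pure. Since $h(v)=h(u)$, (1) shows that $R(u,C_e)$ is $b$-pure.

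*Condition (P) implies 2.* By (1), there is a finite table $\beta$ such that $R(u,C_e)$ is $\beta(h(u),e)$-pure for all linked $(u,e)$. Order the linked pairs by $|u|$, then lexicographically by $u$, then by a fixed order on the monoid. Define
$$W^*(Y)=\beta(h(u),e),\quad\text{where }(u,e)\text{ is the first linked pair with }Y\in R(u,C_e).$$
Then $W^*$ and $S$ agree on all rich worlds. A word can be coded by its length and the set of positions of its 1's. Under this coding, linkedness, the order, the value $\beta(h(u),e)$ and the relation $Y\in R(u,C_e)$ are all definable. So $W^*=\mathrm{Mod}(\psi)$ for a sentence $\psi$ that we can construct.

Let $\theta_{u,e}$ be the conjunction of the sentences $\delta(Z)$, $Z\subseteq\{0,\dots,|u|-1\}$, that hold throughout $uC_e$. Say that $(u,e)$ *passes at* $\sigma$ if $\mathrm{cnt}(\sigma)$ entails $\theta_{u,e}$ and has a model in $uC_e$. This is decidable by (F1).

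Consider an environment for $Y$. The first requirement holds from some point on if $Y$ satisfies (a), and never holds otherwise. The second always holds if $Y$ satisfies (b), and fails from some point on otherwise. On input $\sigma$, output $\beta(h(u),e)$ for the first pair that passes among the first $|\sigma|$ linked pairs, and output 0 if there is none. This computable classifier converges to $W^*(Y)$. ∎

## 4 Classification from literals

In Sections 4 to 6, $\mathcal D$ is an arbitrary set of literals. We write $(n,1)$ for $P(\bar n)$ and $(n,0)$ for $\neg P(\bar n)$.

**Definition 6.** A position $n$ is *blind* if neither $(n,0)$ nor $(n,1)$ is in $\mathcal D$. A *pattern* is a function $F$ from a finite subset of $\mathbb N$ to $\{0,1\}$; in particular, words are patterns.

- $F$ *occurs in $X$ at $n$* if $X(n+i)=F(i)$ for all $i\in\mathrm{dom}\,F$.
- $F$ is *verifiable at $n$* if $(n+i,F(i))\in\mathcal D$ for all $i\in\mathrm{dom}\,F$.
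- A word $v$ is *maximal at $n$* if for all $i<|v|$, either $(n+i,v(i))\in\mathcal D$ or $n+i$ is blind.

The first two lemmas are locking arguments in the style of [3].

**Lemma 7.** *Let $W$ be classifiable and let $X$ be a world. There is $k$ such that $W(Y)=W(X)$ whenever every $n$ with $Y(n)\ne X(n)$ satisfies $n\ge k$ and $(n,Y(n))\notin\mathcal D$.*

**Proof.** Let $f$ classify $W$. There is $\sigma$, with content true in $X$, such that $f(\tau)=W(X)$ for all extensions $\tau$ of $\sigma$ with content true in $X$. Otherwise we could alternate between passing to a violating extension and appending the next item of an environment for $X$, and $f$ would fail on the result.

Let $k$ exceed all positions mentioned in $\sigma$. A world $Y$ as in the statement has an environment that extends $\sigma$, and all data true in $Y$ are true in $X$. So $f$ converges to $W(X)$ on that environment. ∎

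**Lemma 8.** *Let $W$ be classifiable. For every word $u$ there is a word $v$, maximal at $|u|$, such that $W$ is constant on $[uv]$.*

**Proof.** Suppose not, and let $f$ classify $W$. We build increasing sequences of words $v_j$, maximal at $|u|$, and of data sequences $\sigma_j$, where $\mathrm{cnt}(\sigma_j)$ consists of the data that hold throughout $[uv_j]$. Start with $v_0$ empty.

Given $v_j$ and $\sigma_j$, choose $X\in[uv_j]$ with $W(X)=j\bmod2$. Some proper extension $\tau$ of $\sigma_j$, with content true in $X$, has $f(\tau)=j\bmod 2$. Take $m>|uv_j|$ beyond all positions mentioned in $\tau$. Obtain $uv_{j+1}$ from $X{\restriction}m$ by flipping the letter at each nonblind $n\ge|uv_j|$ with $(n,X(n))\notin\mathcal D$. Then $v_{j+1}$ is maximal at $|u|$, and no member of $\mathrm{cnt}(\tau)$ has become false. So $\tau$ extends to a suitable $\sigma_{j+1}$.

The limit of the $\sigma_j$ is an environment for the limit of the $uv_j$, and $f$ diverges on it, a contradiction. ∎

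All classifiers for literals will come from the next lemma. For $H\subseteq\mathbb N$, let $S[F,H]$ be the set of $X\in S$ in which $F$ occurs at some member of $H$.

**Lemma 9.** *Let $F$ be verifiable at all members of an infinite set $H$, let $c\in\mathbb N$, and let $g:\{0,1\}^*\to\{0,1\}$ be independent of the letters at blind positions. Let $S$ be a set of worlds such that $S(X)=g(X{\restriction}(n+c))$ whenever $F$ occurs in $X$ at $n\in H$. Then $S[F,H]$ is classifiable and differs from $S$ by a null set. The classifier is computable if $\mathcal D$, $H$ and $g$ are.*

**Proof.** Since $H$ is infinite, in almost every world $F$ occurs at some member of $H$.

The classifier outputs 0 until it finds $n\in H$ such that all literals $(n+i,F(i))$ have appeared. This happens iff $F$ occurs in the world $X$ at some member of $H$. It keeps this $n$ forever. From then on it outputs $g(u)$, where $u$ is the following word of length $n+c$. If $(i,b)$ has appeared, then $u(i)=b$. If no literal about $i$ has appeared, then $u(i)=1$ when $(i,0)\in\mathcal D$, and $u(i)=0$ otherwise. The word $u$ stabilizes, and its limit agrees with $X$ at all nonblind positions below $n+c$. So the output converges to $S(X)$. ∎

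**Definition 10.** Fix a regular set $S$. A word $u$ has *value $b$* if $S(Y)=b$ for all rich $Y\in[u]$, and is *decided* if it has a value. Let $S^\circ$ be the set of worlds with a prefix of value 1. A position $n$ is *relevant* if there are two words of equal length, differing only at $n$, one of which has a value that the other does not have.

A word has at most one value, and its extensions inherit that value. By Lemma 3, every rich $X$ has a prefix of value $S(X)$, so $S^\circ\Delta S$ is null. Whether $u$ has value $b$ depends only on $\{t:ut\in S\}$, hence only on the state reached on $u$ by a deterministic automaton for $S$. In particular $S^\circ$ is regular. Finally, two words of equal length that agree at all relevant positions have the same value or are both undecided, as one sees by changing one letter at a time.

**Lemma 11.** *Let $S=\mathrm{Mod}(\varphi)$.*

1. *If $\varphi$ is classifiable almost everywhere, then for every $u$ there is $v$, maximal at $|u|$, with $uv$ decided. Moreover, no relevant position is blind.*
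2. *Suppose that no relevant position is blind. Let $F$ be verifiable at all members of an infinite set $H$, and let $c$ be such that $X{\restriction}(n+c)$ is decided whenever $F$ occurs in $X$ at $n\in H$. Then $S^\circ[F,H]$ is classifiable and differs from $S$ by a null set.*

**Proof.** For part 1, let $W$ be classifiable with $W\Delta S$ null. If $W$ equals $b$ throughout $[w]$, then the regular set $\{Y\in[w]:S(Y)\ne b\}$ is null, so $w$ has value $b$ by Lemma 3. With Lemma 8, this gives the first claim.

Suppose that $u$ and $u'$ differ only at a blind position and that $u$ has value $b$ while $u'$ does not. Then some $u'v$ has value $1-b$. By Lemma 8, $W$ is constant on some $[uvw]$. For all $t$, the worlds $uvwt$ and $u'vwt$ have the same environments, so $W$ equals the same constant on $[u'vw]$. Thus $uvw$ and $u'vw$ have the same value. But their values are $b$ and $1-b$.

For part 2, apply Lemma 9 to $S^\circ$, with $g(u)=1$ iff $u$ has value 1. ∎

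## 5 Periodic versus sporadic verification

A *progression* is a set $\{a+kp:k\in\mathbb N\}$ with $a\in\mathbb N$ and $p\ge1$. We call $p$ its *difference*.

**Definition 12.** The set $\mathcal D$ satisfies the *Toeplitz condition* if the following holds for every pattern $F$ and every progression $A$ such that no position $n+i$, with $n\in A$ and $i\in\mathrm{dom}\,F$, is blind:

> if $F$ is verifiable at infinitely many members of $A$, then $F$ is verifiable at all members of some progression contained in $A$.

The idea of combining a locking sequence with pumping comes from the proof of [8, Proposition 15]. There, the choice of $B$ allows arbitrary words to be hidden from the classifier. In general we can only hide isolated letters. The next lemma turns sparse hidden changes into a periodic change, so that the argument can be repeated.

**Lemma 13.** *Let $W$ be regular and classifiable, and let $a\in\mathbb N$. Let $x'$ result from a word $x$ by flipping the letter at position $t$. Suppose that for every $M\ge1$ there are infinitely many $n\equiv a+t\pmod M$ with $(n,x'(t))\notin\mathcal D$. Then for every word $u$ with $|u|\equiv a\pmod{|x|}$ there are $i\ge0$ and $N\ge2$ such that $y=x'x^{N-1}$ and $u'=ux^iy$ satisfy*
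$$|u'|\equiv a\pmod{|y|}\qquad\text{and}\qquad W(u'y^\omega)=W(ux^\omega).$$

**Proof.** Let $h$ saturate $W$. Choose $N\ge2$ with $h(x^{N-1})=h(x^{2N-1})$. Then $h(x^{\ell N-1})=h(x^{N-1})$ for all $\ell\ge1$.

Take $k$ from Lemma 7 for the world $ux^\omega$. Choose $n_0<n_1<\cdots$, all at least $\max(k,|u|)$, with $n_r\equiv a+t\pmod{N|x|}$ and $(n_r,x'(t))\notin\mathcal D$. Each $n_r$ is position $t$ of a copy of $x$ in $ux^\omega$. Flipping these positions gives a world
$$Y=u\,x^i\,x'x^{\ell_1N-1}\,x'x^{\ell_2N-1}\cdots$$
with all $\ell_r\ge1$ and $|ux^i|=n_0-t\equiv a\pmod{N|x|}$. Lemma 7 gives $W(Y)=W(ux^\omega)$, and saturation gives $W(Y)=W(u'y^\omega)$. ∎

**Theorem 14.** *A set of literals is tame iff it satisfies the Toeplitz condition.*

**Proof.** *Sufficiency.* Assume the Toeplitz condition. Let $\varphi$ be classifiable almost everywhere, put $S=\mathrm{Mod}(\varphi)$, and let $I$ be the set of relevant positions. By Lemma 11, no member of $I$ is blind.

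Fix a deterministic Muller automaton for $S$, and let $Q_n$ be the set of states reached on words of length $n$. The set $Q_n$ determines $Q_{n+1}$, and it determines whether $n\in I$. So there are $a$ and $p\ge1$ such that for all $n\ge a$ we have $Q_{n+p}=Q_n$, and $n+p\in I$ iff $n\in I$. Put $A_0=a+p\mathbb N$ and $Q=Q_a$. Write $Q\cdot v$ for the set of states reached from $Q$ on $v$.

For a word $v$ of length divisible by $p$, let $F_v$ be its restriction to $\{i<|v|:a+i\in I\}$. Say that $v$ is *visible at* $n$ if $n\in A_0$ and $F_v$ is verifiable at $n$. If $v$ is visible at $n$ and $y$ is visible at $n+|v|$, then $vy$ is visible at $n$. For a progression $A\subseteq A_0$, put
$$G(A)=\{Q\cdot v: v\text{ is visible at }n-|v|\text{ for all but finitely many }n\in A\}.$$
This family contains $Q$, has size bounded independently of $A$, and can only grow when $A$ shrinks. Fix $A$ with $|G(A)|$ maximal. We claim:

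$$\text{if }v\text{ is visible at }n-|v|\text{ for infinitely many }n\in A,\text{ then }Q\cdot v\in G(A).\tag{3}$$

Indeed, $(A-|v|)\cap A_0$ is a progression, and at its members $F_v$ involves relevant positions only. The Toeplitz condition yields a progression $A'\subseteq A$ such that $v$ is visible at $n-|v|$ for all $n\in A'$. So $Q\cdot v\in G(A')$, and $G(A')=G(A)$ by maximality.

Let $d$ be the difference of $A$; it is a multiple of $p$. Choose $m\in A$ so large that every word of length $d$ that is visible at some $n\in A$ with $n\ge m$ is visible at infinitely many members of $A$. Let $y$ be such a word, and let $v$ witness that $Q\cdot v\in G(A)$. Then $vy$ is visible at $(n+d)-|vy|$ for infinitely many $n\in A$. By (3), $(Q\cdot v)\cdot y\in G(A)$. Induction on the number of blocks of length $d$ now gives:

$$\text{if }w\text{ is visible at }m\text{ and }d\text{ divides }|w|,\text{ then }Q\cdot w\in G(A).\tag{4}$$

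Choose words $u_1,\dots,u_r$ of length $m$ that together reach all states of $Q=Q_m$. Apply part 1 of Lemma 11 to $u_1$ to get $w_1$, then to $u_2w_1$ to get $w_2$, and so on. The word $w_1\cdots w_r$ is maximal at $m$. Extend it to a word $w$ that is maximal at $m$ and has length divisible by $d$. Every $u_jw$ is decided, and $w$ is visible at $m$ because no relevant position is blind.

By (4), $Q\cdot w=Q\cdot v$ for a word $v$ that is visible at all members of some progression $H\subseteq A_0$. Suppose that $F_v$ occurs in $X$ at $n\in H$. The word $(X{\restriction}n)v$ reaches a state of $Q\cdot w$, so it is decided. It agrees with $X{\restriction}(n+|v|)$ at all relevant positions, so that word is decided too. By part 2 of Lemma 11, $S^\circ[F_v,H]$ is classifiable and differs from $S$ by a null set. It is regular because $H$ is a progression. Hence $\mathcal D$ is tame.

*Necessity.* Let $F$ and $A$ violate the Toeplitz condition. Split $A$ into finitely many progressions of large difference, and keep one at infinitely many members of which $F$ is verifiable. We may thus assume that $A$ consists of the numbers $a_k=a+kp$ and that $\mathrm{dom}\,F\subseteq\{0,\dots,p-1\}$. Let $\varphi$ say:

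> $F$ occurs at $a_k$ for some $k$, and the least such $k$ is even.

Put $S=\mathrm{Mod}(\varphi)$. If $F$ occurs in $X$ at $a_k$, then $S(X)$ is determined by the letters of $X$ at the nonblind positions $a_\ell+i$, where $\ell\le k$ and $i\in\mathrm{dom}\,F$. Apply Lemma 9 with $c=p$ and with $H$ the set of members of $A$ at which $F$ is verifiable. It shows that $\varphi$ is classifiable almost everywhere.

Suppose that $W$ is regular and classifiable and that $W\Delta S$ is null. By Lemma 3 there is a word $z$ such that $W$ and $S$ agree on all worlds in which $z$ occurs infinitely often. Any word that contains $z$ has the same property. So we may assume that $z=z_0z_1\cdots z_{m-1}$, where $m\ge 2$ is even, each block $z_j$ has length $p$, and $F$ occurs at the start of both $z_0$ and $z_1$. Let $J$ be the set of $j<m$ such that $F$ occurs at the start of $z_j$.

For each $j\in J$ there is $i_j\in\mathrm{dom}\,F$ such that:

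$$\text{for all }M\ge1,\text{ infinitely many }k\equiv j\ (\mathrm{mod}\ M)\text{ satisfy }(a_k+i_j,F(i_j))\notin\mathcal D.\tag{5}$$

Otherwise each $i\in\mathrm{dom}\,F$ has a modulus $M_i$ for which this fails. Then $F$ is verifiable at $a_k$ for all large $k\equiv j$ modulo $\prod_iM_i$, contrary to the choice of $F$ and $A$.

Put $t_j=jp+i_j$. Then $z(t_j)=F(i_j)$ and $a_k+i_j=a+t_j+(k-j)p$. So (5) says that Lemma 13 applies to any flip at position $t_j$ that produces the letter $z(t_j)$.

Obtain $x_0$ from $z$ by flipping all positions $t_j$, $j\in J$. Then $F$ occurs at the start of no block of $x_0$. Put $u_0=0^a$. Fix $\varepsilon\in\{0,1\}$ and list $J$, beginning with $\varepsilon$. Starting from $(u_0,x_0)$, apply Lemma 13 once for each $j$ in the list, with $t=t_j$, each time replacing $(u,x)$ by $(u',y)$. This gives pairs $(u_r,x_r)$, $r\le|J|$, with the following properties.

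- $u_{r+1}$ extends $u_r$, and $|u_r|\equiv a\pmod{|x_r|}$.
- $x_r$ begins with the word that differs from $z$ exactly at those $t_j$ not yet treated.
- $W(u_rx_r^\omega)=W(u_0x_0^\omega)$.

Let $X_\varepsilon=u_{|J|}x_{|J|}^\omega$. It contains $z$ infinitely often, so $S(X_\varepsilon)=W(X_\varepsilon)=W(u_0x_0^\omega)$, a value that does not depend on $\varepsilon$.

On the other hand, $X_\varepsilon$ begins with $0^ax_0^ix_0'$ for some $i$, where $x_0'$ is $x_0$ with block $z_\varepsilon$ restored. So the least $k$ such that $F$ occurs in $X_\varepsilon$ at $a_k$ is $im+\varepsilon$. As $m$ is even, $S(X_\varepsilon)=1-\varepsilon$. This is a contradiction. ∎

When $\mathcal D$ is recursive, the classifiers that Lemma 9 supplies in this section and the next are computable. In particular, [8, Proposition 19] is the case of the next corollary in which all literals are data.

**Corollary 15.** *For a set $\mathcal D$ of literals, the following are equivalent.*

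1. *Every sentence is almost equivalent to a classifiable sentence.*
2. *No position is blind, and every word is verifiable at all members of some progression.*

**Proof.** Assume 2 and let $S$ be regular. For the word $z$ of Lemma 3, every word $uz$ is decided. Apply part 2 of Lemma 11 with $F=z$, $c=|z|$ and a progression $H$ along which $z$ is verifiable.

Assume 1. Position $n$ is relevant for $P(\bar n)$, so it is not blind by Lemma 11. Let $w$ be a nonempty word and $N\in\mathbb N$. Let $\varphi$ say that $w$ occurs at some $n\ge N$, and that for the least such $n$ the letter at $n+|w|$ is 1. By Lemma 11, $0^Nv$ is decided for some $v$ that is verifiable at $N$. This $v$ contains $w$. Otherwise $0^Nv$ could be extended to end with the first occurrence of $w$ at or after $N$, and the next letter would settle $\varphi$ either way.

Since $N$ was arbitrary, $w$ is verifiable at infinitely many positions. As $\mathcal D$ is tame, Theorem 14 gives the required progression. ∎

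Following [6], a binary sequence $B$ is *Toeplitz* if for every $n$ there is $p\ge1$ with $B(n+kp)=B(n)$ for all $k$.

**Corollary 16.** *The set $\mathcal D_B$ is tame iff every word that occurs in $B$ at infinitely many members of a progression occurs at all members of some subprogression. In particular, $\mathcal D_B$ is tame if $B$ is Toeplitz, and is not tame if $B$ is infinite and contains no progression.*

**Proof.** No position is blind, and a pattern is verifiable at $n$ iff it occurs in $B$ at $n$. By the pigeonhole principle, it suffices to test the Toeplitz condition on words. If $B$ is Toeplitz, an occurrence of a word at $n\in A$ repeats at all multiples of a common multiple of the periods of its letters and the difference of $A$. For the last claim, consider the word $1$. ∎

For example, $\mathcal D_B$ is tame whenever $B(n)$ is a function of the exponent of 2 in $n+1$. This gives continuum many tame sets. It is not tame when $B$ is the set of primes or of squares.

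Tameness is not monotone in the data. The set of positive literals is tame. Adding the literals $\neg P(\overline{n!})$ destroys tameness, and adding all remaining literals restores it.

## 6 First-order versus monadic second-order sentences

The sentence constructed in the sufficiency part of Theorem 14 refers to a progression, which first-order logic cannot define in general. The dividing line moves accordingly. For $b\in\{0,1\}$, put $D_b=\{n:(n,b)\in\mathcal D\}$.

**Theorem 17.** *Let $\mathcal D$ be a set of literals with only finitely many blind positions. Then $\mathcal D$ is first-order tame iff each of $D_0$ and $D_1$ is finite or cofinite.*

**Proof.** *Sufficiency.* Choose $a\ge1$ and a nonempty $E\subseteq\{0,1\}$ such that for all $n\ge a$, $(n,b)\in\mathcal D$ iff $b\in E$. Let $\varphi$ be first-order and classifiable almost everywhere. Take $h$ from (F3) for $S=\mathrm{Mod}(\varphi)$. For nonempty $u$, the element $h(u)$ determines $\{t:ut\in S\}$, and hence whether $u$ has a given value.

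Choose words $u_1,\dots,u_r$ of length at least $a$ that represent all images of such words under $h$. Successive applications of part 1 of Lemma 11 give one word $v\in E^*$ with all $u_jv$ decided. Then $uv$ is decided whenever $|u|\ge a$, and $v$ is verifiable at all members of $H=\{n:n\ge a\}$. By part 2 of Lemma 11, $S^\circ[v,H]$ is classifiable and differs from $S$ by a null set. It is first-order definable, by relativizing the definitions of the classes of $h$ to prefixes.

*Necessity.* By symmetry, assume that $D_0$ is infinite and coinfinite. Let $a$ exceed all blind positions.

**Case 1.** The complement of $D_0$ contains arbitrarily long intervals. Let $\varphi$ say that there is $n\ge a$ with $X(n)=0$, and that $X(n+1)=0$ for the least such $n$. Put $S=\mathrm{Mod}(\varphi)$. Apply Lemma 9 with the one-letter word $F=0$, $H=\{n\in D_0:n\ge a\}$, $c=2$ and $g(u)=S(u1^\omega)$. It shows that $\varphi$ is classifiable almost everywhere.

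Suppose that $W$ is regular and classifiable with $W\Delta S$ null. Take $z$ from Lemma 3 for $W\Delta S$, and $k\ge a$ from Lemma 7 for the world $1^\omega$. For $\varepsilon\in\{0,1\}$, obtain $Y_\varepsilon$ from $1^\omega$ by writing the word $0\varepsilon z$ on infinitely many disjoint intervals that lie beyond $k$ and avoid $D_0$. Then
$$W(1^\omega)=W(Y_\varepsilon)=S(Y_\varepsilon)=1-\varepsilon$$
for both values of $\varepsilon$, a contradiction.

**Case 2.** The gaps of $D_0$ are bounded. Then for some $j\ge1$ the set $H=\{n\ge a:n\in D_0,\ n+j\in D_0\}$ is infinite. Let $\varphi$ say that some $n\ge a$ satisfies
$$X(n)=0\ \wedge\ \bigl(X(n+j)=0\ \vee\ X(n+j+1)=0\bigr),$$
and that $X(n+j)=0$ for the least such $n$. Put $S=\mathrm{Mod}(\varphi)$. Apply Lemma 9 with $F=\{0\mapsto0,\ j\mapsto0\}$, $c=j+2$ and $g(u)=S(u1^\omega)$. Again $\varphi$ is classifiable almost everywhere.

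Suppose that $W$ is first-order definable and classifiable with $W\Delta S$ null. Take $h$ and $N$ from (F3) for $W$. Let $x$ begin with $1^N$, and let $x'$ result from $x$ by changing a 1 at a position $t\ge N$ to 0. We claim:

$$\text{for every word }u\text{ there is }i\text{ with }W(ux^\omega)=W(ux^i(x')^\omega).\tag{6}$$

Since $D_0$ is coinfinite, we can choose $k_0,k_1,\dots$ successively so that in the world $u1^{k_0}x1^{k_1}x\cdots$, position $t$ of each displayed copy of $x$ lies outside $D_0$. By Lemma 7, for some $i$, replacing all but the first $i$ of these copies by $x'$ does not change the value of $W$. Now (6) follows by saturation, because $h(1^kx)=h(x)$ and $h(1^kx')=h(x')$ for all $k$.

Take $z$ from Lemma 3 for $W\Delta S$, and prefix it with zeros so that it begins with $0^{j+2}$. Fix $\varepsilon\in\{0,1\}$. Start with $u=1^a$ and $x=1^{N+|z|}$. Apply (6) once for each zero of $z$, each time replacing $(u,x)$ by $(ux^ix',x')$, until $x=1^Nz$. Change position $N$ first and position $N+j+\varepsilon$ second. The final world $X_\varepsilon=ux^\omega$ contains $z$ infinitely often, so $S(X_\varepsilon)=W(X_\varepsilon)=W(1^\omega)$.

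Now consider the prefix $u$ after the second step. Its last two zeros are at distance $j+\varepsilon$, and all other consecutive zeros are at distance $N+|z|>j+1$. Since $X_\varepsilon$ extends this prefix, $S(X_\varepsilon)=1-\varepsilon$. As $\varepsilon$ was arbitrary, this is a contradiction. ∎

Thus the conclusion of [8, Proposition 15] holds for $\mathcal D_B$ whenever $B$ is recursive, infinite and coinfinite. The set of even numbers is an example, although for it $\mathcal D_B$ is tame in monadic second-order logic. The particular set $B$ of [8] falls under Case 1. There the first-order sentence $\varphi$ is not almost equivalent to any classifiable sentence even of monadic second-order logic.

## 7 Alternative measures

**Proposition 18.** *All the results above remain true if "null" is read as "of first category". They also remain true for every Borel probability measure $\mu$ for which there is $\eta>0$ with $\mu([ub])\ge\eta\,\mu([u])$ for all words $u$ and letters $b$.*

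**Proof.** The proofs use only three properties of null sets:

- they are closed under subsets and countable unions;
- no set $[u]$ is null;
- for every pattern $F$ and infinite $H$, the set of worlds in which $F$ occurs at no member of $H$ is null.

The first and third imply that almost all worlds are rich. For category, the second is Baire's theorem, and the set in the third is closed and nowhere dense. For $\mu$, we have $\mu([u])\ge\eta^{|u|}$. If $\mathrm{dom}\,F\subseteq\{0,\dots,c-1\}$, the probability that $F$ occurs at none of $k$ given members of $H$, spaced at least $c$ apart, is at most $(1-\eta^c)^k$. ∎

## 8 Conclusion

For automatic data, permitting errors on a null set in monadic second-order logic is equivalent to replacing the sentence by an almost equivalent one. The replacement and its classifier can be computed. For arbitrary literals, this equivalence holds exactly under the Toeplitz condition, whether or not the data are definable or recursive. In first-order logic with finitely many blind positions, it holds exactly when the supply of literals is eventually the same at every position. Two cases are not characterized here: data that are neither automatic nor literals, and first-order tameness with infinitely many blind positions.
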